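# Optimal Step Calibration in Smoothed Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibration measure is truthful if honest forecasts cost little more than the best strategic ones. Qiao and Zhao [QZ25] proved that subsampled step calibration is truthful in $c$-smoothed settings, where each conditional probability is drawn from a density bounded by $1/c$ and shown to the forecaster. They also gave a forecaster with step calibration error $O(\sqrt{T\log T})$ over $T$ steps. We determine how far this bound can be improved under smoothing.

In their formal model, the optimal worst-case error is $\tilde\Theta(\min\{\sqrt T,\ c^{-2}+(T/c)^{1/3}\})$. If the forecaster may also remember the probabilities it was shown, we find the optimal error up to constant factors. It is $\sqrt{T\log(2+\min\{T,1/(c^4T)\})}$ for $c\le T^{-1/4}$, and $c^{-2}\log(2+c^4T)$ for $T^{-1/4}\le c\le 1/128$. In both models, error $o(\sqrt T)$ is achievable exactly when $c^4T\to\infty$. It follows that the subsampling in [QZ25] cannot be reduced: for fixed $c$, dropping only a vanishing fraction of the steps leaves an unbounded truthfulness ratio on *every* smoothed instance.

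## 1 Introduction

A forecaster who is scored by calibration error can profit from announcing probabilities that it knows to be wrong. A calibration measure is *truthful* [HQYZ24] if this profit is small, that is, if the honest forecaster's expected error is comparable to the optimal error $\mathsf{OPT}$.

Qiao and Zhao [QZ25] showed that truthfulness conflicts with no-regret guarantees for downstream agents, and they resolved the conflict by smoothed analysis. Their measure is built from the *step calibration error*
$$\mathsf{stepCE}(x,p)=\sup_{\alpha\in[0,1]}\Big|\sum_{t=1}^T(x_t-p_t)\,\mathbb 1[p_t\le\alpha]\Big|.$$
When evaluated on a random half of the steps, it is truthful in $c$-smoothed settings up to a factor $O(\sqrt{\log(1/c)})$ and a polylogarithmic additive term.

Their analysis describes the honest forecaster sharply, but says less about the strategic one. For $\mathsf{stepCE}$ itself, it gives $\mathsf{OPT}=O(\sqrt{T\log T})$ in general and $\mathsf{OPT}=O(\sqrt{cT}+1)$ on one designed instance. For constant $c$, these bounds leave open that step calibration is truthful without any subsampling. We ask:

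> *How small can a strategic forecaster make the step calibration error in a smoothed setting?*
>
> *Is subsampling still needed once the setting is smoothed?*

### 1.1 Overview of Results

In the formal definition of [QZ25], a prediction depends on the past outcomes and the current conditional probability. We call such a forecaster *forgetful*. A forecaster *with recall* may also use the earlier conditional probabilities, and hence its own earlier predictions. The optimal rates differ, and we determine both. The next two statements assume $c\le1/128$.

**The optimal rate with recall.**

**Theorems 4.1, 4.2 and 5.1, Informally.** *With recall, the optimal step calibration error on the worst $c$-smoothed instance is*
$$\Theta\Big(\sqrt{T\log\big(2+\min\{T,\,1/(c^4T)\}\big)}\Big)\ \text{ if }c^4T\le1,\qquad \Theta\Big(\frac{\log(2+c^4T)}{c^2}\Big)\ \text{ if }c^4T\ge1.$$

For any fixed $\varepsilon>0$, the algorithm of [QZ25] is therefore optimal even under noise as large as $T^{-1/4-\varepsilon}$. Past $T^{-1/4}$, the error drops polynomially. The second formula also holds for the smooth calibration error, and it holds for the $\ell_1$ calibration error (ECE) when $c\ge T^{-1/4+\varepsilon}$. Without smoothing, the optimal rates of those two measures are polynomially far apart.

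**The optimal rate without recall.**

**Theorems 4.1–4.3 and 5.3, Informally.** *For forgetful forecasters, the optimal step calibration error on the worst $c$-smoothed instance is, up to a factor $O(\log^4T)$,*
$$\sqrt T\ \text{ if }c\le T^{-1/4},\qquad c^{-2}\ \text{ if }T^{-1/4}\le c\le T^{-1/5},\qquad (T/c)^{1/3}\ \text{ if }c\ge T^{-1/5}.$$

**Subsampling is necessary on every instance.**

**Corollary 6.1, Informally.** *Fix $c$, and evaluate step calibration after dropping each step with probability $\gamma\le1/2$. On every $c$-smoothed instance, honesty costs $\Omega(\sqrt T)$, while a forgetful forecaster can achieve $2\sqrt{\gamma T}+\tilde O(T^{1/3})$.*

All bounds concern expected error. We do not determine the logarithmic factors for forgetful forecasters, or the optimal ECE for $c\le T^{-1/4+o(1)}$.

### 1.2 Related Work

The closest results concern optimal rates without smoothing. For ECE, Noarov [Noa26] places the optimal exponent between $0.580$ and $0.608$, and the lower bound holds even if the forecaster sees each conditional probability. For the smooth calibration error, Qiao and Zheng [QZ24] proved bounds of $O(\sqrt T)$ and $\Omega(T^{1/3})$. Ji and Gu [JG26] closed this gap with an $\Omega(\sqrt T)$ lower bound, using affine tests and an outcome mean that follows the cumulative residual. Theorem 4.1 shows that their bound survives smoothing up to $c=T^{-1/4}$, and gives the correct rate beyond that point.

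On truthfulness, the strategy of repairing old bias on later deterministic outcomes appears in [HQYZ24], and [QZ25] use it with nearly deterministic outcomes. Our upper bounds show that smoothing alone makes repairs possible. Gokul et al. [GHHUW26] rule out exact truthfulness for complete and sound measures and construct nearly truthful ones.

Several of our tools come from earlier work.

- Stopping early to preserve a bias is from [QV21, QZ24]. Theorem 4.3 adapts the trade-off behind the $T^{1/3}$ bound of [QZ24].
- The instance in Theorem 4.2 replaces the binary search of [QZ25] by probabilistic bisection [Hor63, BZ74].
- Predicting at a sign change between adjacent grid points is from [Fos99], and is also used in [ACRS25, QZ25].
- The hyperbolic cosine potential on Haar coefficients is from online discrepancy minimization [BJSS20].

The logarithmic rate has an analogue in online linear optimization, where weak hints give logarithmic regret [DFHJ17].

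## 2 Preliminaries

### 2.1 Smoothed Sequential Prediction

**The setting.** A *$c$-smoothed instance* $\mathcal P$ maps each outcome history to a distribution on $[0,1]$ with density at most $1/c$. At step $t$, nature draws $q_t\sim\mathcal P(x_{1:t-1})$ and reveals it. The forecaster predicts $p_t\in[0,1]$, and then $x_t\sim\mathsf{Bernoulli}(q_t)$ is revealed. Let $\mathcal F_t=\sigma(q_{1:t},x_{1:t})$. The honest forecaster predicts $p_t=q_t$.

**Optimal errors.** A forgetful forecaster computes $p_t$ from $(x_{1:t-1},q_t)$. A forecaster with recall computes it from $(x_{1:t-1},q_{1:t})$. Both may depend on $\mathcal P$. Private randomness does not help, since its best realization can be fixed in advance.

For a measure $\mathsf{CM}$, let $\mathsf{OPT}_{\mathsf{CM}}(\mathcal P)$ be the infimum of $\mathbb E[\mathsf{CM}(x,p)]$ over forgetful forecasters, and let $\mathsf{OPT}_{\mathsf{CM}}(T,c)$ be its supremum over $c$-smoothed $\mathcal P$. We write $\mathsf{OPT}^+$ for the same quantities with recall. Then $\mathsf{OPT}^+\le\mathsf{OPT}$, and both are non-increasing in $c$. Throughout, $T$ exceeds a sufficiently large absolute constant.

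We use one result of [QZ25]: there is a randomized forecaster that sees only past outcomes and has $\mathbb E[\mathsf{stepCE}]=O(\sqrt{T\log T})$ against every adversary. Hence
$$\mathsf{OPT}_{\mathsf{stepCE}}(T,c)=O(\sqrt{T\log T}).\tag{1}$$

### 2.2 Calibration Measures

For a *test* $f:[0,1]\to\mathbb R$, let $Z(f)=\sum_t(x_t-p_t)f(p_t)$. Let $F(\alpha)=Z(\mathbb 1[\,\cdot\le\alpha])$, so that $\mathsf{stepCE}=\sup_\alpha|F(\alpha)|$. The measure $\mathsf{ECE}$ is the supremum of $Z(f)$ over all $f$ with $|f|\le1$. The smooth calibration error $\mathsf{smCE}$ further requires $f$ to be $1$-Lipschitz. The following facts are proved in Appendix A.

**Fact 2.1.**

- **(a)** $|Z(f)|\le(|f(1)|+\mathrm{TV}(f))\cdot\mathsf{stepCE}$, where $\mathrm{TV}$ is total variation. In particular, $\mathsf{smCE}\le2\,\mathsf{stepCE}\le2\,\mathsf{ECE}$.
- **(b)** If $q\in[0,1]$ has density at most $1/c$, then $\mathbb E|q-a|\ge c/4$ for every $a$, and $\mathbb E\min\{q,1-q\}\ge c/4$.
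- **(c)** Given $x_{1:T}$, the $q_t$ are independent. The law of $q_t$ is $\mathcal P(x_{1:t-1})$ reweighted in proportion to $q^{x_t}(1-q)^{1-x_t}$.
- **(d)** Every bounded random variable $Y\not\equiv0$ satisfies $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}$.

## 3 Technical Overview

### 3.1 What Smoothing Gives the Forecaster

Suppose the forecaster predicts on a grid whose spacing is a small multiple of $c$. There are always adjacent grid points $v<v'$ with non-negative bias at $v$ and non-positive bias at $v'$. Predicting $v$ repairs its bias when $q_t<v$, and predicting $v'$ does so when $q_t>v'$. An unsmoothed nature can keep $q_t$ between the two points, but a smoothed nature cannot. Each bias then behaves like a random walk with restoring drift $c$, which stays below about $c^{-1}\log T$. Summing over the grid gives $c^{-2}\log T$. The exact rate needs a potential that exploits the bounded variation of step functions.

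### 3.2 Lower Bounds from Martingale Tests

**Warm-up.** Let $x_t\sim\mathsf{Bernoulli}(w_t)$ and $w_{t+1}=w_t+\eta(x_t-w_t)$, with $\eta=T^{-1/2}$. The test $f(p)=w_{T+1}-p$ gains $(w_t-p_t)^2+\eta w_t(1-w_t)$ per step in expectation. If $q_t$ is spread over a window of width $c$ around $w_t$, the first term becomes $(q_t-p_t)(w_t-p_t)$, which can be $-\Theta(c^2)$. The loss matches the gain at $c=T^{-1/4}$.

**Beyond the threshold.** We make the test a staircase that is constant on each window, so that knowing $q_t$ no longer helps against it. Nature must then jump between windows. It jumps only after a block of $n$ steps whose average deviates by order $c$. The test collects $n$ times the squared length of each jump, which is $\Omega(n)$ in total. A block causes a jump with probability $e^{-\Theta(nc^2)}$, and about $c^{-2}$ jumps are needed. We can therefore afford $n\approx c^{-2}\log(c^4T)$.

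### 3.3 The Price of Forgetting

Given the outcomes, the predictions of a forgetful forecaster are independent. Every use of $q_t$ thus adds noise that is never corrected. Holding the total bias within $A$ requires total distortion about $T/A$. Repairing that distortion requires about $T/(cA)$ uses of $q_t$, which create noise $\sqrt{T/(cA)}$. The bias and the noise balance at $A=(T/c)^{1/3}$.

## 4 Lower Bounds

### 4.1 The Large-$c$ Regime

**Theorem 4.1.** *If $T^{-1/4}\le c\le1/128$, then $\mathsf{OPT}^+_{\mathsf{CM}}(T,c)=\Omega(c^{-2}\log(2+c^4T))$ for each $\mathsf{CM}\in\{\mathsf{smCE},\mathsf{stepCE},\mathsf{ECE}\}$.*

*Proof.* By Fact 2.1(a), it suffices to treat $\mathsf{smCE}$. Let $\delta=1/(4\lfloor1/(8c)\rfloor)$, so that $2c\le\delta\le\min\{4c,1/64\}$. Set
$$\tau=\delta^4T\ge1,\qquad L=1+\Big\lfloor\frac{\ln\tau}{23}\Big\rfloor,\qquad n=\frac L{\delta^2},\qquad \pi=\tfrac12e^{-22L},\qquad\zeta=(3/4)^n.$$
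Then $n$ is an integer of order $c^{-2}\log(2+c^4T)$, and $n\le T$ because $L\le\tau$. Moreover,
$$\ln T\le23L+4/\delta\le n(23\delta^2+4\delta)\le\tfrac n4\ln\tfrac43,$$
so $\zeta\le T^{-4}$.

**Rare blocks.** Fix $w\in[1/4,3/4]$, and let $E\subseteq\{0,1\}^n$ consist of the strings with average at least $w+\delta$. By Chebyshev's inequality, $E$ has probability at least $3/4$ under $\mathsf{Bernoulli}(w+2\delta)^n$. The likelihood ratio of this law with respect to $\mathsf{Bernoulli}(w)^n$ has second moment
$$\Big(1+\frac{4\delta^2}{w(1-w)}\Big)^n\le e^{22L}.$$
By Cauchy–Schwarz, $E$ has probability at least $\pi$ under $\mathsf{Bernoulli}(w)^n$. Each string has probability at most $\zeta$, so $E$ has a subset $U_w$ with probability in $[\pi,\pi+\zeta]$. Likewise, there is a set $D_w$ of strings with average at most $w-\delta$ whose probability lies in $[\pi,\pi+\zeta]$.

**Construction of $\mathcal P$.** Divide the steps into $K=\lfloor T/n\rfloor$ blocks of length $n$, followed by a possibly empty block $K+1$. Let $W_1=1/2$. In block $b$, draw each $q_t$ uniformly from $[W_b-\delta/4,W_b+\delta/4]$. This is $c$-smoothed.

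Set $W_{b+1}=W_b+\Delta_b$, with $\Delta_b$ defined as follows. If $b\le K$ and $W_b\notin\{1/4,3/4\}$, let $\Delta_b=\delta$ when the block's outcomes lie in $U_{W_b}$, and $\Delta_b=-\delta$ when they lie in $D_{W_b}$. In all other cases, let $\Delta_b=0$.

Each $W_b$ is a multiple of $\delta$ in $[1/4,3/4]$. Given everything before block $b$, its outcomes are i.i.d. $\mathsf{Bernoulli}(W_b)$. So the conditional mean of $\Delta_b$ is at most $\zeta$ in absolute value.

**The walk moves enough.** Let $W=W_{K+1}$ and $Q=\sum_b\mathbb E\Delta_b^2$. Expanding the square gives $\mathbb E(W-1/2)^2\le Q+T\zeta$. If $W\in\{1/4,3/4\}$ with probability at least $1/2$, then $Q\ge1/32-T\zeta$. Otherwise each $W_b$ avoids these two points with probability at least $1/2$, and
$$Q\ge K\pi\delta^2\ge\frac{\tau e^{-22L}}{4L}\ge\frac{\tau e^{-23L}}4\ge\frac{e^{-23}}4.$$
In both cases, $Q=\Omega(1)$.

**The test.** Let $\rho$ be the continuous function that equals $j\delta$ on $[j\delta-\delta/4,j\delta+\delta/4]$ for every integer $j$, and is linear between these intervals. It is non-decreasing and $2$-Lipschitz, and $|\rho(p)-p|\le\delta/4$. The test $f=W-\rho$ satisfies $Z(f)\le2\,\mathsf{smCE}$.

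Fix any forecaster. For $t$ in block $b$, let $u_t=W_b-\rho(p_t)=\rho(q_t)-\rho(p_t)$. Then
$$(x_t-p_t)f(p_t)=(x_t-p_t)u_t+\Delta_b(W_b-p_t)+\Delta_b(x_t-W_b)+(x_t-p_t)(W-W_{b+1}).$$
We bound the four terms in order.

1. Since $\rho$ is non-decreasing and $2$-Lipschitz, $\mathbb E[(x_t-p_t)u_t]=\mathbb E[(q_t-p_t)u_t]\ge\frac12\mathbb Eu_t^2$.
2. Since $\delta|\Delta_b|=\Delta_b^2$, we have $\Delta_b(W_b-p_t)=\Delta_bu_t+\Delta_b(\rho(p_t)-p_t)\ge-\frac12u_t^2-\frac34\Delta_b^2$.
3. By the definition of $U_w$ and $D_w$, the third term sums over the block to at least $n\Delta_b^2$.
4. Conditioning on everything up to the end of block $b$ shows that the last term has expectation at least $-T\zeta$.

The $u_t^2$ terms cancel, which leaves $\mathbb EZ(f)\ge nQ/4-T^2\zeta=\Omega(n)$. ∎

### 4.2 The Small-$c$ Regime

**Theorem 4.2.** *If $c\le T^{-1/4}$, then $\mathsf{OPT}^+_{\mathsf{stepCE}}(T,c)=\Omega\big(\sqrt{T\log(2+\min\{T,1/(c^4T)\})}\big)$.*

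*Proof.* By monotonicity we may assume $c\ge T^{-1/3}$, since raising $c$ to this value changes the claimed bound by a constant factor. Let $y=c^4T$. If $y>144^{-4}$, the claim is $\Omega(\sqrt T)$, which follows from Theorem 4.1 with smoothness $T^{-1/4}$. So assume $y\le144^{-4}$, and set
$$N=\lceil y^{-1/4}\rceil\ge144,\qquad\theta=\sqrt{(\ln N)/T}\le c.$$

**Construction of $\mathcal P$.** Split $[1/4,3/4]$ into $N$ equal intervals. Let $s_j$ be the continuous function that is $1$ to the left of the $j$-th interval, $-1$ to its right, and linear on it. We maintain a positive probability vector $\mu_t$ on $[N]$, starting from the uniform one.

Let $f_t=\sum_j\mu_t(j)s_j$. This function is non-increasing and $4N$-Lipschitz, and it has a unique zero $w_t\in[1/4,3/4]$. Nature draws $q_t$ uniformly from $[w_t-c/2,w_t+c/2]$ and updates
$$\mu_{t+1}(j)=\mu_t(j)\big(1+\theta(x_t-w_t)s_j(w_t)\big).$$
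The total mass is preserved because $f_t(w_t)=0$. Since $\mathbb E[x_t\mid\mathcal F_{t-1}]=w_t$, each $\mu_t(j)$ is a martingale, and
$$\mathbb E\sum_j\mu_t(j)^2\le(1+\theta^2/4)^T/N\le N^{-3/4}.$$
Hence $\mathbb E\|\mu_t\|_\infty\le N^{-3/8}\le1/2$.

**The gain at each step.** Fix any forecaster. By Fact 2.1(a) and the martingale property,
$$3\,\mathbb E[\mathsf{stepCE}]\ge\mathbb EZ(f_{T+1})=\sum_t\mathbb E[(x_t-p_t)f_{t+1}(p_t)].$$
Given $\mathcal F_{t-1}$ and $q_t$, the $t$-th summand has conditional mean $(q_t-p_t)f_t(p_t)+\theta\beta\kappa$, where
$$\beta=q_t(1-q_t)+(q_t-p_t)(q_t-w_t)\in[1/8,1],\qquad\kappa=\sum_j\mu_t(j)s_j(w_t)s_j(p_t).$$

Let $u=|f_t(p_t)|$. The number $w_t-p_t$ has the sign of $f_t(p_t)$ and magnitude at least $u/(4N)$. Therefore
$$(q_t-p_t)f_t(p_t)\ge\frac{u^2}{4N}-\frac{cu}2.$$
The differences $s_j(p_t)-s_j(w_t)$ all have the same sign, and $|s_j(w_t)|=1$ for all but at most one $j$. Therefore $\kappa\ge1-\|\mu_t\|_\infty-u$.

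Using $\theta\le c$, the conditional mean is at least
$$\frac\theta8(1-\|\mu_t\|_\infty)+\frac{u^2}{4N}-\frac{3cu}2\ \ge\ \frac\theta8(1-\|\mu_t\|_\infty)-\frac94Nc^2.$$
Finally, $\frac94Nc^2\le\frac92y^{1/4}/\sqrt T\le\theta/32$. Each step thus contributes at least $\theta/16-\theta/32$ in expectation, and $\mathbb E[\mathsf{stepCE}]\ge\sqrt{T\ln N}/96$. ∎

### 4.3 Forgetful Forecasters

**Theorem 4.3.** *If $T^{-1/4}\le c\le1/128$, then $\mathsf{OPT}_{\mathsf{stepCE}}(T,c)=\Omega((T/c)^{1/3})$.*

*Proof.* Let $A=(T/c)^{1/3}\in[T^{1/3},T^{5/12}]$. Let $K$ be the power of two in $[T/A^2,2T/A^2)$, and let $n=\lfloor T/K\rfloor-\log_2K=\Theta(A^2)$.

**Construction of $\mathcal P$.** The horizon begins with $K$ blocks, each consisting of $n$ *main* steps followed by $\log_2K$ *trigger* steps. Until it *stops*, nature draws $q_t$ uniformly from $[\frac12-\frac c2,\frac12+\frac c2]$, so the outcomes are fair bits. It stops at the end of the first block whose trigger outcomes are all $1$. Each block that is reached causes a stop with probability $1/K$.

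Let $X_b$ be the sum of $x_t-1/2$ over the main steps of block $b$. After stopping at block $b$, nature draws every remaining $q_t$ uniformly from $[7/8,1]$ if $X_b\ge0$ (an *upward* stop), and from $[0,1/8]$ otherwise.

Fix a deterministic forgetful forecaster. The expected number of blocks reached is $K(1-(1-1/K)^K)\ge K/2$. Call a reached block *busy* if the sum of $|p_t-1/2|$ over its main steps is at least $\sqrt n/8$.

**Case 1: at most $K/16$ blocks are busy in expectation.** Call a reached block *lucky* if $|X_b|\ge\sqrt n/4$ and $X_bS\ge0$, where $S$ is the sum of $x_t-p_t$ before the block. By the central limit theorem, each reached block is lucky with conditional probability at least $1/4$. So, in expectation, at least $K/16$ blocks are lucky and not busy.

Both properties are decided before the trigger steps. Hence nature stops at such a block with probability at least $1/16$. At that stopping time $\tau$, the sum $\sum_{t\le\tau}(x_t-p_t)$ has the sign of $X_b$ and magnitude at least $\sqrt n/8-\log_2K$.

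After an upward stop, $F(3/4)=\sum_{t\le\tau}(x_t-p_t)+Y$, where $Y$ is the sum of

- $p_t-x_t$ over the steps before stopping with $p_t>3/4$, and
- $x_t-p_t$ over the steps after an upward stop with $p_t\le3/4$.

Whether step $t$ contributes to $Y$ is known before $x_t$ is drawn. Each contribution lies in $[-1,1]$ and has conditional mean at least $1/8$. Since $e^{-z/8}\le1-z/8+z^2/64$ on $[-1,1]$, we get $\mathbb Ee^{-Y/8}\le1$. Thus $Y\ge-\sqrt n/16$ with probability $1-o(1)$.

A downward stop is symmetric, using the test $\mathbb 1[p\ge1/4]$ and Fact 2.1(a). Hence $\mathbb E[\mathsf{stepCE}]=\Omega(\sqrt n)=\Omega(A)$.

**Case 2: more than $K/16$ blocks are busy in expectation.** With probability at least $1/32$, at least $K/32$ blocks are busy. Condition on the history at the end of the main steps of the $\lceil K/32\rceil$-th busy block. Nature then never stops with probability at least $(1-1/K)^K\ge1/4$. So, with probability at least $1/128$, nature never stops and
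$$\sum_t|p_t-1/2|\ge M:=K\sqrt n/256.$$
Note that $M=\Theta(T/A)=\Theta(cA^2)$ and $M=\Omega(T^{7/12})$.

Let $\chi_t=1$ if $p_t\le1/2$, and $\chi_t=-1$ otherwise. Define
$$G=\sum_t(x_t-p_t)\chi_t=\sum_t|p_t-1/2|+\sum_t(x_t-1/2)\chi_t.$$
By Fact 2.1(a), $|G|\le3\,\mathsf{stepCE}$. Because the forecaster is forgetful, $\pi_t=\Pr[\chi_t=1\mid\mathcal F_{t-1}]$ is a function of $x_{1:t-1}$. Let $V$ be the sum of $\min\{\pi_t,1-\pi_t\}$ over the steps before stopping. At each of these steps,
$$\big|\mathbb E[(x_t-\tfrac12)\chi_t\mid\mathcal F_{t-1}]\big|=\big|\mathbb E[(q_t-\tfrac12)\chi_t\mid\mathcal F_{t-1}]\big|\le c\min\{\pi_t,1-\pi_t\}.$$
By Azuma's inequality, $\sum_t(x_t-1/2)\chi_t$ is within $M/3$ of the sum of its conditional means with probability $1-o(1)$. Therefore one of the events $G\ge M/3$ and $V\ge M/(3c)$ has probability $\Omega(1)$. If it is the first, we are done, since $M=\Omega(A)$.

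The second event is determined by $x$. Condition on any $x$ in it. By Fact 2.1(c), the summands of $G$ are independent. Before stopping, the conditioning multiplies the density of $q_t$ by at least $1/2$. For either value of $x_t$, the summand $(x_t-p_t)\chi_t$ is at least $1/2$ for one value of $\chi_t$ and at most $0$ for the other. Its conditional variance is therefore at least $\pi_t(1-\pi_t)/16$.

It follows that $v:=\mathrm{Var}(G\mid x)\ge V/32=\Omega(A^2)$. The conditional fourth central moment of $G$ is at most $3v^2+4v$. Fact 2.1(d) now gives
$$\mathbb E\big[|G|\bigm|x\big]\ge\tfrac12\,\mathbb E\big[|G-\mathbb E[G\mid x]|\bigm|x\big]=\Omega(A).\qquad∎$$

## 5 Matching Algorithms

### 5.1 An Optimal Forecaster with Recall

**Theorem 5.1.** *If $T^{-1/4}\le c\le1$, then $\mathsf{OPT}^+_{\mathsf{CM}}(T,c)=O(c^{-2}\log(2+c^4T))$ for $\mathsf{CM}\in\{\mathsf{smCE},\mathsf{stepCE}\}$, and $\mathsf{OPT}^+_{\mathsf{ECE}}(T,c)=O(c^{-2}\log T)$. If $c\le T^{-1/4}$, the lower bound of Theorem 4.2 is tight.*

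The forecaster below needs to know only $c$ and $T$, and not $\mathcal P$.

**The potential.** Let $m=\lceil12/c\rceil$ and $\lambda=c/48$. We predict only the values $v_i=i/m$ for $0\le i\le m$. Let $B_i$ be the sum of $x_t-v_i$ over the past steps with $p_t=v_i$. Fix parameters $V\ge1$ and $\eta>0$, and let
$$\mathcal H=\Big\{h\in[-1,1]^{m+1}:\sum_{i<m}|h_{i+1}-h_i|\le V\Big\}.$$
The quantity $\max_{h\in\mathcal H}\langle h,B\rangle$ is at least $\mathsf{stepCE}$ and $\mathsf{smCE}$ when $V=1$. It equals $\mathsf{ECE}$ when $V=2m$.

Put $d_i(h)=|h_i-h_{i-1}|+|h_i-h_{i+1}|$, with $h_{-1}=h_{m+1}=0$. Then $\sum_id_i(h)\le4V$ on $\mathcal H$.

The *levels* are $J=4\eta,8\eta,16\eta,\dots$, up to the first that is at least $2$. A level is *low* if $J=4\eta$ or $J\le V/m$, and *high* otherwise. Let $s_J=\eta+\lambda J\le J/2$. Let $H_J(y)$ equal $y^2/(2J)$ for $|y|\le J$, and $|y|-J/2$ otherwise. Define
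$$R(h)=\sum_{i=0}^m\Big(\sum_{J\text{ low}}\frac J{s_J}H_J(h_i)+\sum_{J\text{ high}}\frac J{s_J}\Big[H_J(h_i)+\frac{4d_i(h)}J-1\Big]_+\Big),$$
$$\Phi(B)=\max_{h\in\mathcal H}\big(\langle h,B\rangle-R(h)\big).$$
The function $R$ is convex and non-negative. A high level is active only where $h$ is large or jumps, which keeps its total cost small.

**Lemma 5.2.** *Let $h$ attain $\Phi(B)$, and suppose that $d_i(h)\ge|h_i|$. Then, for $|z|\le1$,*
$$\Phi(B+ze_i)\le\Phi(B)+h_iz+(\eta+2\lambda|h_i|)z^2.$$

*Proof.* Let $J$ be the smallest level with $J\ge2|h_i|$, and let $\psi=(J/s_J)H_J$. Either $J=4\eta$ or $J<4|h_i|$, so $s_J/2\le\eta+2\lambda|h_i|$.

If $J$ is high, then $4d_i(h)>J$, so the bracket indexed by $(i,J)$ is positive near $h$. Remove the $[\cdot]_+$ from that bracket. If $J$ is low, change nothing. In both cases we obtain a convex function $Q$ such that $R(g)\ge Q(g)+\psi(g_i)$ for all $g$, with equality near $h$.

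Thus $h$ is a local maximizer over $\mathcal H$ of $G(g)-\psi(g_i)$, where $G(g)=\langle g,B\rangle-Q(g)$ is concave. Moving slightly from $h$ toward any $g\in\mathcal H$ shows that $G(g)-G(h)\le\psi'(h_i)(g_i-h_i)$. Hence
$$\Phi(B+ze_i)-\Phi(B)\le\sup_{y\in\mathbb R}\big\{zy+\psi(h_i)+\psi'(h_i)(y-h_i)-\psi(y)\big\}.$$
The function $\psi$ is convex and differentiable. It equals $y^2/(2s_J)$ on $[-J,J]$, which contains both $h_i$ and $h_i+s_Jz$. So the supremum is attained at $y=h_i+s_Jz$, and it equals $h_iz+s_Jz^2/2$. ∎

*Proof of Theorem 5.1.*

**The algorithm.** Let $r=1/(2m)+2\lambda\le c/12$. At each step, compute an $h$ that attains $\Phi(B)$.

1. If $h_0\le0$, predict $0$. Otherwise, if $h_m\ge0$, predict $1$.
2. In the remaining case, choose $i$ with $h_i\ge0\ge h_{i+1}$, and let $a=(v_i+v_{i+1})/2$. Predict $v_i$ if $q_t<a-r$, and $v_{i+1}$ if $q_t>a+r$. If $|q_t-a|\le r$, predict whichever of the two has the smaller value of $|h|$.

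The predicted index always satisfies the hypothesis of Lemma 5.2.

**The potential grows slowly.** Under rule 1, the increment $z=x_t-p_t$ lies in $\{0,1\}$ when $p_t=0$ and in $\{-1,0\}$ when $p_t=1$. Since $2\lambda\le1$, the potential increases by at most $\eta$.

Under rule 2, condition on $\mathcal F_{t-1}$ and $q_t$. The expected increase is at most $\eta+|h_i|(q_t-a+r)$ if we predict $v_i$. It is at most $\eta+|h_{i+1}|(a-q_t+r)$ if we predict $v_{i+1}$. In each of the three branches, it is therefore at most
$$\eta+\min\{|h_i|,|h_{i+1}|\}\,(3r-|q_t-a|).$$
The quantities $h$ and $a$ are fixed before $q_t$ is drawn, and Fact 2.1(b) gives $\mathbb E[|q_t-a|\mid\mathcal F_{t-1}]\ge c/4\ge3r$. So the expected increase is again at most $\eta$. Since $\Phi(0)\le0$, the final vector $B$ satisfies
$$\mathbb E\max_{h\in\mathcal H}\langle h,B\rangle\le\eta T+\max_{\mathcal H}R.$$

**Bounding $R$.** Since $H_J\le1$ on $[-1,1]$ and $\sum_id_i(h)\le4V$,
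$$\max_{\mathcal H}R\le8m+16\sum_J\frac{\min\{mJ,V\}}{\max\{\lambda J,\eta\}}.$$
The summand equals $\min\{m/\lambda,V/\eta\}$ for $J$ between $V/m$ and $\eta/\lambda$, and it decays geometrically on both sides. As $m/\lambda=\Theta(c^{-2})$, the expected error is at most
$$\eta T+O\Big(\frac1c+\min\Big\{\frac1{c^2},\frac V\eta\Big\}\Big(1+\Big|\log\frac{Vc^2}\eta\Big|\Big)\Big).$$

**Choosing the parameters.** If $c^4T\ge1$, take $\eta=1/(c^2T)$. The bound becomes $O(c^{-2}\log(2+Vc^4T))$, which we apply with $V=1$ and $V=2m$.

If $T^{-1/3}\le c\le T^{-1/4}$, take $V=1$ and $\eta=\sqrt{\Lambda/T}$, where $\Lambda=\ln(2+1/(c^4T))$. The bound becomes $O(\sqrt{T\Lambda})$. For $c<T^{-1/3}$, use (1). ∎

### 5.2 A Near-Optimal Forgetful Forecaster

**Theorem 5.3.** *For every $c\in(0,1]$, $\mathsf{OPT}_{\mathsf{stepCE}}(T,c)=O\big((c^{-2}+(T/c)^{1/3})\log^4T\big)$.*

*Proof.* By (1), we may assume $c\ge T^{-1/4}$. Let $A=(T/c)^{1/3}$, $\delta=c/64$ and $k=\lceil\log_2T\rceil$. Each prediction will depend on $x_{1:t-1}$, $q_t$ and a fresh random seed. Fixing the best realization of the seeds gives a forgetful forecaster.

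**Cells and groups.** Let $w_t$ be the mean of $\mathcal P(x_{1:t-1})$. By Fact 2.1(b), $w_t\in[c/4,1-c/4]$. Assign step $t$ to *cell* $j=\lfloor w_t/\delta\rfloor$. The grid of this cell consists of $2^k$ equally spaced points from $(j-1)\delta$ to $(j+2)\delta$. All of them lie in $[0,1]$ and within $2\delta$ of $w_t$. Both endpoints are at least $\delta$ from $w_t$, and some grid point is within $1/T$ of $w_t$.

Split the steps of each cell, in order, into *groups* of capacities $1,2,4,\dots$. A group of capacity $N$ uses the parameters
$$\epsilon=\min\{1,A^2/N\},\qquad\lambda=\frac{\epsilon\delta}{2(k+1)}.$$

The Haar functions on a grid are the constant $1$ and, for each dyadic interval of at least two points, the function that is $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. They form an orthogonal basis, in which the coefficient of $\phi$ in a function $g$ is the average of $g\phi$ over the support of $\phi$. Each point lies in $k+1$ supports.

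For each group and each Haar function $\phi$, let $b_\phi$ be the sum of $\mathbb E[(x_s-p_s)\phi(p_s)\mid x_{1:s}]$ over the past steps $s$ of the group. This is a function of the past outcomes alone. Define
$$\Phi=\sum_\phi\cosh(\lambda b_\phi),\qquad h=\sum_\phi\sinh(\lambda b_\phi)\,\phi,\qquad H=\max|h|.$$
Then $\max_\phi|\sinh(\lambda b_\phi)|\le H\le\Phi$.

**The algorithm.** With probability $1-\epsilon$, predict the grid point nearest to $w_t$. With probability $\epsilon$, make a *correction*, as follows. Suppose that $h(v)=H$ at some grid point $v$, and let $v'$ be the right endpoint of the grid.

- If $h(v')\ge H/2$, predict $v'$.
- Otherwise, predict $v$ if $q_t<w_t$, and $v'$ if $q_t\ge w_t$.

If $h$ only attains $-H$, use the mirror image of this rule.

Given $x_{1:t-1}$, a correction satisfies $\mathbb E[(q_t-p_t)h(p_t)]\le-\delta H/2$. In the first branch, this holds because $v'-w_t\ge\delta$. In the second, Fact 2.1(b) bounds the expectation by
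$$-\tfrac12\,\mathbb E|q_t-w_t|\cdot(H-h(v'))+2\delta H\le-\frac{cH}{16}+2\delta H=-2\delta H.$$

**The conditional mean of the error.** For $|z|\le1$ we have $\cosh(a+z)\le\cosh a+z\sinh a+z^2\cosh a$, and also $\cosh a\le1+|\sinh a|$. Together with Jensen's inequality, these bound the expected increase of $\Phi$ at a step of its group by
$$\lambda\Big(\frac HT-\frac{\epsilon\delta H}2\Big)+\lambda^2(k+1)(1+H)\le\frac\Phi T+1.$$
So each group ends with $\mathbb E\Phi=O(T)$. There are $O(k/c)=O(T)$ possible groups. With probability $1-O(1/T)$, all of them end with $\Phi\le T^3$, and hence with $|b_\phi|=O(k/\lambda)$.

A threshold function has at most $k+1$ nonzero Haar coefficients, each in $[-1,1]$. By Fact 2.1(c), a group therefore contributes $O(k^2/\lambda)=O(k^3(1+N/A^2)/c)$ to $\mathbb E[F(\alpha)\mid x]$. The capacities of the nonempty groups sum to at most $2T$. On the event above,
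$$\sup_\alpha\big|\mathbb E[F(\alpha)\mid x]\big|=O\Big(\frac{k^4}{c^2}+\frac{k^3T}{cA^2}\Big)=O\Big(\frac{k^4}{c^2}+k^3A\Big).$$
The complementary event adds $O(1)$ in expectation.

**The fluctuation.** Given $x$, the summands of $F(\alpha)$ are independent. Each differs from a fixed value only if a correction is made. The difference is at most $1$ in the at most four cells whose grids span $\alpha$, and at most $3\delta$ in the $O(1/\delta)$ other cells.

Each cell has at most $(k+1)A^2$ corrections in conditional expectation. Hence $\mathrm{Var}(F(\alpha)\mid x)=O(kA^2)$. Bernstein's inequality and a union bound over the $O(T^2)$ grid points give
$$\mathbb E\sup_\alpha\big|F(\alpha)-\mathbb E[F(\alpha)\mid x]\big|=O(kA).$$
Adding the two bounds proves the theorem. ∎

## 6 Subsampling Cannot Be Reduced

Let $\mathsf{stepCE}^{(\gamma)}$ be the expected step calibration error after each step is dropped independently with probability $\gamma$. The truthful measure of [QZ25] is $\mathsf{stepCE}^{(1/2)}$.

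**Corollary 6.1.** *Let $\gamma\in[0,1/2]$, and let $\mathcal P$ be any $c$-smoothed instance. The honest forecaster has $\mathbb E[\mathsf{stepCE}^{(\gamma)}]=\Omega(c^{3/2}\sqrt T)$, whereas*
$$\mathsf{OPT}_{\mathsf{stepCE}^{(\gamma)}}(\mathcal P)\le2\sqrt{\gamma T}+O\big((c^{-2}+(T/c)^{1/3})\log^4T\big).$$
*With recall, the last term improves to $O(c^{-2}\log T)$.*

For fixed $c$ and $\gamma=o(1)$, the honest error is therefore not $O(\mathsf{OPT})+o(\sqrt T)$ on any sequence of smoothed instances.

*Proof.* Fix $(x,p)$ and sort the steps by their predictions. A subsampled prefix sum of $x_t-p_t$ is $1-\gamma$ times the full prefix sum, plus a martingale of total variance at most $\gamma T$. As in [QZ25] for $\gamma=1/2$, Jensen's inequality and a maximal inequality (here Doob's $L^2$ inequality) give
$$(1-\gamma)\,\mathsf{stepCE}\le\mathsf{stepCE}^{(\gamma)}\le\mathsf{stepCE}+2\sqrt{\gamma T}.$$
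The upper bounds now follow from Theorems 5.1 and 5.3.

For the honest forecaster, $\mathsf{stepCE}\ge|Y|$, where $Y=\sum_t(x_t-q_t)$. Fact 2.1(b) gives $\mathbb EY^2=\sum_t\mathbb E[q_t(1-q_t)]\ge cT/8$. Azuma's inequality gives $\mathbb EY^4=O(T^2)$. By Fact 2.1(d), $\mathbb E|Y|=\Omega(c^{3/2}\sqrt T)$. ∎

## A Basic Facts

*Proof of Fact 2.1.*

**(a)** Let $u_1<\dots<u_l$ be the distinct predictions, and let $u_{l+1}=1$. Summation by parts gives
$$Z(f)=F(1)f(1)+\sum_{i=1}^lF(u_i)\big(f(u_i)-f(u_{i+1})\big).$$
This proves the first claim. Every test in $\mathsf{smCE}$ has $|f(1)|+\mathrm{TV}(f)\le2$, and every signed threshold function is a test in $\mathsf{ECE}$.

**(b)** Each of $|q-a|$ and $\min\{q,1-q\}$ is at most $s$ with probability at most $2s/c$. So each has expectation at least $\int_0^{c/2}(1-2s/c)\,ds=c/4$.

**(c)** The joint law of $(x,q)$ is $\prod_tq_t^{x_t}(1-q_t)^{1-x_t}\,\mathcal P(x_{1:t-1})(dq_t)$. For fixed $x$, this is a product measure.

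**(d)** Hölder's inequality gives $\mathbb EY^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$. ∎
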